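# The Price of Adversarial Costs in Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares two forms of online linear optimization with bandit feedback on the same strategy set. In one, the costs are chosen by an adaptive adversary. In the other, a fixed cost function is observed with random noise. Both have regret $\tilde\Theta(d\sqrt T)$ on the worst $d$-dimensional strategy set, but this says little about any particular set.

We prove that for every compact strategy set and every horizon, the optimal regret against an adaptive adversary is at most the geometric mean of the optimal stochastic regret and $d\sqrt T$, up to logarithmic factors. In particular, it exceeds the stochastic regret by a factor of at most $\tilde O(d^{1/4})$. Regret here is measured against the best strategy in hindsight.

We also show that both bounds are tight. There is a finite strategy set whose stochastic regret is $\tilde O(\sqrt{dT})$ at every horizon, but on which even an oblivious adversary forces regret $\tilde\Omega(d^{3/4}\sqrt T)$ at every large horizon. The price of adversarial costs is therefore $\tilde\Theta(d^{1/4})$.

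## 1 Introduction

Awerbuch and Kleinberg [2] studied online linear optimization with bandit feedback as a model of routing with end-to-end measurements. They identified two obstacles for the algorithm: it sees only one number about each past cost function, and the past need not predict the future. A *stochastic linear bandit* faces only the first obstacle. We ask how much the second one adds.

If one maximizes over strategy sets, it adds almost nothing, since both problems have regret $\tilde\Theta(d\sqrt T)$. An algorithm, however, is given one particular strategy set, which may be far easier than the worst one. If that set is easy under random costs, must it also be easy against an adversary? We determine how far this implication holds, up to logarithmic factors.

### 1.1 Problem formulation

We negate costs and speak of rewards. The *strategy set* $S\subseteq\mathbb R^d$ is compact and spans $\mathbb R^d$; otherwise we pass to its span. We assume $d\ge2$ and $T\ge2$. Write $|\cdot|$ for the Euclidean norm, and put

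$$\|\theta\|=\max_{x\in S}|\theta\cdot x|,\qquad \Gamma=\{\theta:\|\theta\|\le1\},\qquad h(\theta)=\max_{x\in S}\theta\cdot x .$$

In each trial $t=1,\dots,T$, a randomized algorithm plays some $a_t\in S$.

- In the **stochastic problem**, an unknown $\theta\in\Gamma$ is fixed. The algorithm observes $\theta\cdot a_t+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Its regret is $\mathbf E\sum_t(h(\theta)-\theta\cdot a_t)$.
- An **adaptive adversary** chooses $c_t\in\Gamma$ knowing $a_1,\dots,a_{t-1}$. The algorithm observes $c_t\cdot a_t$. Its regret is $\mathbf E[\max_{x\in S}\sum_t c_t\cdot(x-a_t)]$.
- An **oblivious adversary** is one whose sequence $c_1,\dots,c_T$ is fixed in advance.

We denote the three minimax regrets for given $S$ and $T$ by $R_{\rm sto}$, $R_{\rm ada}$ and $R_{\rm obl}$. In $R_{\rm ada}$ the maximum is inside the expectation. This is the stronger benchmark raised as a question in [2, Section 3.6]. The regret defined in [2] has the maximum outside, and its minimax value lies between $R_{\rm obl}$ and $R_{\rm ada}$.

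We call $S$ *affine* if some linear function equals 1 on all of $S$. Sets of paths, viewed as unit flows, are affine. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides powers of $\log(dT)$.

### 1.2 Our contributions

We prove two matching results.

1. For every $S$ and $T$ (Theorem 2.8),
$$R_{\rm ada}=O\Big(\big(d\sqrt T\cdot R_{\rm sto}\big)^{1/2}\log^3T\Big),\qquad\text{and hence}\qquad R_{\rm ada}=O(d^{1/4}\log^3T)\cdot R_{\rm sto}.$$

2. For all large $n$ and all $2\le J\le n$, there is a finite affine set in $\mathbb R^d$, where $d=nJ+1$, such that (Theorem 3.1)
$$R_{\rm sto}=\tilde O(n\sqrt T)\ \text{ for all }T,\qquad R_{\rm obl}=\tilde\Omega(\sqrt{dnT})\ \text{ for all }T\ge d^5 .$$

Thus the geometric-mean bound is attained throughout the range $\sqrt d\lesssim R_{\rm sto}/\sqrt T\lesssim d$. The choice $J=n$ shows that the exponent $1/4$ is exact. The first result also implies that, on an affine set, making the adversary adaptive and strengthening the benchmark together cost at most a factor $\tilde O(d^{1/4})$ (Corollary 2.10).

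The upper bound rests on a potential function which compresses the best strategy at several resolutions and adjusts its own measure of distortion as play proceeds. The lower bound uses a set made of $J$ blocks, in which giving up early blocks buys accurate measurements of later ones. A fixed reward function can make only a few blocks hard to learn. A changing one can make each block hard in turn.

The upper bound concerns regret only: we do not obtain a polynomial-time algorithm. It also uses the fact that $\Gamma$ contains all bounded linear functions, as in the online linear optimization problem of [2].

### 1.3 Comparison with existing work

The worst-case rate $\tilde\Theta(d\sqrt T)$ is known for the stochastic problem [1, 10], for oblivious adversaries [6, 9], and for adaptive adversaries [21], the last improving on [3]. The standard adversarial lower bounds, such as those of [8, 9], use independent, identically distributed costs. Theorem 3.1 shows that this method can miss the truth by a factor of nearly $d^{1/4}$. On sets that are not affine, the stochastic problem can be the harder one; the Euclidean ball is an example [6], [17, Chapter 29].

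The closest general result is due to Foster, Rakhlin, Sekhari and Sridharan [13]. They bound adversarial regret by the decision-estimation coefficient of the convex hull of a model class. For a convex class, the same coefficient governs the stochastic problem. Their upper bound carries an extra factor of $\log|S|$ in the number of trials. After discretization, this leaves a factor $\tilde O(\sqrt d)$ in regret in the $\sqrt T$ regime. We reduce that factor to $\tilde O(d^{1/4})$ and show that what remains is necessary.

Gaussian widths have been used to design experiments for stochastic linear bandits [20]. Maiti, Xu and Jamieson [18] showed that such a width determines the sample complexity of fixed designs, and that sequential designs can be polynomially better. Their lower bounds include a Gaussian-prior argument and an analogue of our Lemma 2.1.

Several of our tools are borrowed. Trading reward against information is due to Russo and Van Roy [19], and its use against adversaries through the minimax theorem appears in [7]. Dong and Van Roy [11] compress the best strategy in a stochastic analysis, using a fixed partition. Our alternating minimization is in the spirit of Blahut [5], and the coupling in Lemma 2.5 is familiar from stochastic localization [12]. We also use barycentric spanners [2] and their Euclidean counterpart, volumetric spanners [4, 14].

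## 2 An upper bound for every strategy set

### 2.1 Overview of algorithm

By the minimax theorem, we may assume that the algorithm knows the distribution from which the adversary is drawn. It then has a posterior distribution for the best strategy $x^*$. The usual argument charges regret to information gained about $x^*$. Since $x^*$ may carry $\tilde\Theta(d)$ bits, this gives only the worst-case bound.

We instead maintain summaries of $x^*$ at about $\log d$ resolutions, chosen to minimize a potential. Whatever an optimal summary leaves unexplained is hard to compress, and therefore correlates well with a Gaussian vector. On the other hand, a good stochastic algorithm shows that a Gaussian perturbation of the rewards cannot be worth much unless it is cheap to measure. Together these facts supply a cheap exploration distribution at each resolution.

### 2.2 Gaussian perturbations

**Lemma 2.1.** $R_{\rm sto}=\Omega(\min\{T,\sqrt{dT}\})$.

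*Proof.* By the Kiefer–Wolfowitz theorem [15], there is a random $u\in S$ such that $V=\mathbf E\,uu^\top$ satisfies $x^\top V^{-1}x\le d$ on $S$, with equality at $u$. Let $\eta=\min\{1,\frac18\sqrt{d/T}\}$ and $\theta_u=\eta V^{-1}u/d$. Then $\|\theta_u\|=h(\theta_u)=\eta$, and $\mathbf E_u(\theta_u\cdot x)^2\le\eta^2/d$ for every $x\in S$.

Compare the runs of an algorithm under the parameters $0$ and $\theta_u$. Their average Kullback–Leibler divergence is at most $T\eta^2/(2d)$. By Pinsker's inequality, their average total variation distance is at most $1/16$. The average reward under $\theta_u$ is therefore at most $\eta T(d^{-1/2}+1/8)\le0.84\,\eta T$. ∎

**Lemma 2.2.** *Let $G\sim N(0,M)$. If an algorithm observes $G\cdot a_t+\xi_t$ for $\tau$ trials, then*
$$\sum_t\mathbf E[G\cdot a_t]\le\sqrt\tau\,\sum_t\mathbf E[a_t^\top Ma_t].$$

*Proof.* Let $v=\sum_t\mathbf E[a_t^\top Ma_t]$. Given the past, $G$ is Gaussian with covariance at most $M$. The mutual information between $G$ and the entire run is thus at most $\sum_t\frac12\mathbf E\ln(1+a_t^\top Ma_t)\le v/2$. For $u>0$, the Donsker–Varadhan inequality gives
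$$\mathbf E\big[u\,G\cdot a_t-\tfrac12u^2a_t^\top Ma_t\big]\le I(G;a_t)\le v/2 .$$
Sum over $t$ and take $u=\sqrt\tau$. ∎

Put $\varepsilon=R_{\rm sto}/T$. Until the proof of Theorem 2.8, assume that $T\ge d$ and that $\varepsilon$ is below a sufficiently small absolute constant. Lemma 2.1 gives $\varepsilon=\Omega(T^{-1/2})$. Fix a parameter $b\ge1$.

**Proposition 2.3.** *For every $\theta\in\Gamma$ and every Gaussian vector $G\sim N(0,M)$,*
$$\mathbf E\,h(\theta+G)\le\max_{x\in S}\Big[\theta\cdot x+\frac{\sqrt T}{b}\,x^\top Mx\Big]+O(b\varepsilon).$$

*Proof.* Let $v=\max_{x\in S}x^\top Mx$ and $w=\mathbf E\,h(G)+\sqrt{v\ln 2T}$. We first show that, for a large absolute constant $C$ and any positive $B\ge C(\|\theta\|+w)$,
$$\mathbf E\,h(\theta+G)\le\max_{x\in S}\Big[\theta\cdot x+\frac{\sqrt T}{B}\,x^\top Mx\Big]+3B\varepsilon. \tag{1}$$

Run a stochastic algorithm of regret at most $2\varepsilon T$ on the random parameter $(\theta+G)/B$. For any $x_0\in S$ we have $\|G\|\le|G\cdot x_0|+h(G)+h(-G)$, so $\mathbf E\|G\|\le2w$. By Gaussian concentration, the parameter leaves $\Gamma$ with probability at most $(2T)^{-C^2/8}$, and its norm has second moment $O(1)$. By Cauchy–Schwarz, this event contributes at most $\varepsilon T$ to the regret if $C$ is large. Hence
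$$T\,\mathbf E\,h(\theta+G)\le\sum_t\mathbf E[(\theta+G)\cdot a_t]+3B\varepsilon T .$$
Applying Lemma 2.2 to $G/B$ gives (1).

If $w\le64b$, the proposition follows from (1) with $B=65Cb$. Otherwise, apply (1) with $\theta=0$ and $B=Cw$. Since we may assume $3C\varepsilon\le1/2$, this gives
$$w/2\le\sqrt{v\ln2T}+\sqrt T\,v/w,$$
and so $w^2\le32\sqrt T\,v$. Then $\sqrt T\,v/b\ge2w\ge w+2$. The maximum in the proposition is now at least $w+1$, while the left side is at most $w+1$. ∎

### 2.3 Summaries of the best strategy

Use a barycentric spanner [2, Proposition 2.2] as the coordinate basis. Then $\mathbf e_1,\dots,\mathbf e_d\in S$, and both $S$ and $\Gamma$ lie in $[-1,1]^d$. Put
$$\delta=T^{-4},\qquad L=\lceil\log_2d\rceil,\qquad s_j=2^j/d .$$

Let $X\subseteq S$ be a Euclidean $\delta$-net with $\ln|X|=O(d\log T)$. Let $\mathcal Z$ be a finite subset of the convex hull of $S$. We take it so fine that rounding any point $z$ of the hull to $\mathcal Z$ changes $(x-z)^\top Q(x-z)$ by at most $1/8$, for all $x\in S$ and $0\preceq Q\preceq\delta^{-2}I$.

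In this subsection, $P$ is a joint law of a point $x^*\in X$ and a finitely-valued variable $\omega$. The variable $\omega$ will represent the adversary.

**Definition 2.4.** A *summary* $\kappa$ is a conditional distribution of $(Z_1,\dots,Z_L)\in\mathcal Z^L$ given $x^*$. Given $x^*$, it is sampled independently of everything else. Set $Z_{L+1}=x^*$ and
$$A_j=\mathbf E(x^*-Z_j)(x^*-Z_j)^\top+\delta^2I .$$
For matrices $0\prec Q_j\preceq\delta^{-2}I$, the *potential* is
$$F(P,\kappa,Q)=\sum_{j=1}^{L+1}\frac{I(x^*;Z_{\le j})+I(x^*;Z_{\le j}\mid\omega)}{s_j}+\sum_{j=1}^{L}\big[\operatorname{tr}(Q_jA_j)-\ln\det Q_j-d\big].$$
The triple $(P,\kappa,Q)$ is *settled* if $\kappa$ minimizes $F(P,\cdot,Q)$ and $Q_j\succeq\frac12A_j^{-1}$ for all $j\le L$.

The $j$-th bracket is smallest at $Q_j=A_j^{-1}$, where it equals $\ln\det A_j$. Its excess over this value is the sum of $\lambda-1-\ln\lambda$ over the eigenvalues $\lambda$ of $Q_jA_j$. In particular, the excess is at least $1/6$ whenever $Q_j\succeq\frac12A_j^{-1}$ fails.

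**Lemma 2.5.** *Suppose the triple is settled and $1\le j\le L$. Let $\Pi$ be an orthogonal projection of rank $r\ge1$, and let $M=A_j^{-1/2}\Pi A_j^{-1/2}$. Then $x^*$ can be coupled with $G\sim N(0,M)$ so that*
$$\mathbf E[G\cdot x^*]\ge\tfrac14\sqrt{s_j}\,\big(r/2-\delta^2\operatorname{tr}M\big).$$

*Proof.* Let $U=\Pi A_j^{-1/2}x^*$ and $Y_u=uU+W_u$, where $W$ is an independent standard Brownian motion in the range of $\Pi$. Put $s=s_j/16$ and $\hat x=\mathbf E[x^*\mid Z_{\le j},Y_s]$. The error matrix $\Sigma=\mathbf E(x^*-\hat x)(x^*-\hat x)^\top$ satisfies $\Sigma\preceq A_j-\delta^2I$.

Consider the summary in which $Z_j$ is replaced by the rounding of $\hat x$. For $i\ge j$, its first $i$ entries are a function of $(Z_{\le i},Y_s)$. By the capacity bound for a Gaussian channel, both $I(x^*;Y_s\mid Z_{\le i})$ and $I(x^*;Y_s\mid Z_{\le i},\omega)$ are at most
$$\tfrac s2\,\mathbf E\big|\Pi A_j^{-1/2}(x^*-Z_j)\big|^2\le sr/2 .$$
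So the first sum in $F$ grows by at most $\sum_{i\ge j}sr/s_i\le r/8$.

Since $Q_j\succeq M/2$, the second sum falls by at least $\frac12\operatorname{tr}\big(M(A_j-\delta^2I-\Sigma)\big)-\frac18$. As $\kappa$ is a minimizer and $\operatorname{tr}(MA_j)=r$, we conclude that
$$\operatorname{tr}(M\Sigma)\ge r/2-\delta^2\operatorname{tr}M .$$

Now let $\hat U_u$ be the conditional mean of $U$ given $Z_{\le j}$ and the path of $Y$ up to time $u$. The innovation theorem [16, Chapter 7] states that $N_u=Y_u-\int_0^u\hat U_{u'}\,du'$ is a standard Brownian motion in the range of $\Pi$. The path up to time $s$ carries the same information about $x^*$ as $Y_s$ does, so
$$\mathbf E[U\cdot N_s]=\int_0^s\mathbf E|U-\hat U_u|^2\,du\ge s\operatorname{tr}(M\Sigma).$$
Take $G=A_j^{-1/2}N_s/\sqrt s$. ∎

For a distribution $p$ on $S$, let $\bar p$ be its mean and let $V_p=\mathbf E_{a\sim p}\,aa^\top$. Put $m=\mathbf E\,x^*$ and
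$$\mu_j=\frac{b\,s_j}{1024\sqrt T\ln^2(ed)} .$$

**Lemma 2.6.** *Suppose the triple is settled. For each $\theta\in\Gamma$ and $1\le j\le L$, there is a distribution $p$ on $S$ with*
$$\theta\cdot(m-\bar p)+\mu_j\operatorname{tr}(A_jV_p^{-1})\le O(b\varepsilon).$$

*Proof.* Write $A=A_j$ and $\mu=\mu_j$. Choose $p$ to minimize the left side, which is possible by compactness. Let $V=V_p$ and $u=\operatorname{tr}(AV^{-1})$. First-order optimality says that
$$\theta\cdot x+\mu\,x^\top V^{-1}AV^{-1}x\le\theta\cdot\bar p+\mu u\qquad\text{for all }x\in S. \tag{2}$$

The eigenvalues $\beta_1\ge\dots\ge\beta_d$ of $A^{1/2}V^{-1}A^{1/2}$ sum to $u$. Hence $r\beta_r\ge u/\ln(ed)$ for some $r$. Let $\Pi$ project onto the span of the top $r$ eigenvectors, and take $M$ and $G$ from Lemma 2.5. Note that $\beta_r^2M\preceq V^{-1}AV^{-1}$.

Suppose first that $\delta^2\operatorname{tr}M\le r/4$. Put $\alpha=\beta_r(\mu b/\sqrt T)^{1/2}$. Lemma 2.5 gives
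$$\mathbf E[\alpha G\cdot x^*]\ge\alpha r\sqrt{s_j}/16=2\mu\,r\beta_r\ln(ed)\ge2\mu u .$$
Applying Proposition 2.3 to $\alpha G$ and using (2), we obtain
$$\theta\cdot m+2\mu u\le\mathbf E\,h(\theta+\alpha G)\le\theta\cdot\bar p+\mu u+O(b\varepsilon),$$
as required.

Suppose instead that $\delta^2\operatorname{tr}M>r/4$. Summing (2) over $x=\mathbf e_1,\dots,\mathbf e_d$ gives
$$d(2+\mu u)\ge\mu\beta_r^2\operatorname{tr}M\ge\frac{\mu u^2}{4\delta^2d\ln^2(ed)} .$$
Thus $(\mu u)^2\le bT^{-6}(2+\mu u)$, which implies $\mu u=O(b\varepsilon)$. Averaging (2) over $x=x^*$ gives $\theta\cdot(m-\bar p)\le\mu u$, and the lemma follows. ∎

Now let $c\in\Gamma$ be a function of $\omega$. Put $\theta=\mathbf E\,c$ and $D_j=\mathbf E[c\mid Z_{\le j}]-\theta$. For a fixed $a\in S$, define
$$\operatorname{score}(a)=\theta\cdot a+K\sum_{j=1}^{L+1}\frac{\mathbf E(D_j\cdot a)^2}{s_j},\qquad K=\frac{512(L+1)^2\ln^2(ed)\sqrt T}{b}.$$

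**Proposition 2.7.** *If the triple is settled, then $\max_{a\in X}\operatorname{score}(a)\ge\mathbf E[c\cdot x^*]-O(b\varepsilon)$.*

*Proof.* Let $u_j=\mathbf E[x^*\mid Z_{\le j+1}]-\mathbf E[x^*\mid Z_{\le j}]$ for $0\le j\le L$. Then
$$\mathbf E[c\cdot x^*]=\theta\cdot m+\sum_{j=0}^L\mathbf E[D_{j+1}\cdot u_j].$$

For $j\ge1$ we have $\mathbf E\,u_ju_j^\top\preceq A_j$. Lemma 2.6 therefore supplies a distribution $p_j$ with
$$\theta\cdot(m-\bar p_j)+\mu_j\,\mathbf E[u_j^\top V_{p_j}^{-1}u_j]\le O(b\varepsilon). \tag{3}$$
For $j=0$, let $p_0$ be the law of $x^*$, and invert $V_{p_0}$ on its range, which contains $u_0$. The left side of (3) is then at most $\mu_0d=O(b\varepsilon)$, so (3) holds here too.

Let $p$ be the average of $p_0,\dots,p_L$. Since $V_{p_j}\preceq(L+1)V_p$,
$$D_{j+1}\cdot u_j\le\frac{\mu_j}{L+1}\,u_j^\top V_{p_j}^{-1}u_j+\frac{(L+1)^2}{4\mu_j}\,D_{j+1}^\top V_pD_{j+1}.$$
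The last coefficient equals $K/s_{j+1}$. Summing over $j$ and using (3), we find that
$$\mathbf E[c\cdot x^*]\le\mathbf E_{a\sim p}\operatorname{score}(a)+O(b\varepsilon).$$
Finally, rounding $a$ to $X$ changes its score by $O((1+Kd)\sqrt d\,\delta)=O(\varepsilon)$. ∎

### 2.4 The algorithm and its analysis

**Theorem 2.8.** *For every $S$ and $T$,*
$$R_{\rm ada}=O\big((d\sqrt T\,R_{\rm sto})^{1/2}\log^3T\big)\qquad\text{and}\qquad R_{\rm ada}=O(d^{1/4}\log^3T)\,R_{\rm sto}.$$

*Proof.* We use the known bound $R_{\rm sto}=O(d\sqrt T\log T)$ [1]. If the assumptions of Section 2.2 fail, then $R_{\rm sto}=\Omega(T)$, and both claims follow from $R_{\rm ada}\le2T$. So suppose they hold.

**Reduction to a known distribution.** The algorithm plays only points of $X$. It converts each observation into a random sign $y_t$ of mean $c_t\cdot a_t/2$, and retains only that sign. It thus has finitely many deterministic decision rules. By the minimax theorem, it suffices to bound the regret against a deterministic adversary $\omega$ drawn from a known distribution of finite support.

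Let $x^*$ maximize $\sum_tc_t\cdot x$ over $X$, with ties broken by a fixed rule. Restricting the benchmark to $X$ costs at most $T\sqrt d\,\delta\le1$.

A *history* $H$ is a sequence of at most $T$ pairs $(a,y)$. A decision rule $\sigma$ assigns a distribution $\sigma_H$ on $X$ to each incomplete history. The posterior of $\omega$ given $H$ is the prior reweighted by the likelihood of the signs, so it does not depend on $\sigma$. Drawing $\omega$ from this posterior and continuing from $H$ with $\sigma$ defines a law $P_H$ for $(\omega,x^*)$. This law is continuous in $\sigma$, and it is the true conditional law whenever $H$ is reached.

**The algorithm.** We choose distributions $\sigma_H$ and summaries $\kappa_H$ satisfying three conditions.

1. At the empty history, $Q_j=I/d$. At any other history, $Q_j=A_j^{-1}$, where $A_j$ is computed at the preceding history.
2. The summary $\kappa_H$ minimizes $F(P_H,\cdot,Q)$.
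3. The distribution $\sigma_H$ is supported on points of $X$ of maximum score. The score is computed from $P_H$ and $\kappa_H$, with $c$ the adversary's next move.

These conditions are circular, because $x^*$ depends on the algorithm's later plays. To satisfy them, observe that condition 1 defines every $Q$ as a continuous function of $(\sigma,\kappa)$. The scores are also continuous in $(\sigma,\kappa)$. The potential is continuous, and it is convex in the summary. Conditions 2 and 3 therefore define a correspondence on a finite product of simplices, with closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

**Analysis.** Fix a history $H$, and let $(a,y)$ be the next pair. All quantities below are conditional on $H$. Put
$$\iota_j=I(Z_{\le j};a,y)+I(Z_{\le j};a,y\mid\omega).$$
The second term pays for the dependence of $x^*$ on the algorithm's random choices.

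**Claim 2.9.** $\sum_{x\in X}\sigma_H(x)\,\mathbf E(D_j\cdot x)^2\le32\,\iota_j$.

*Proof of the claim.* Let $\nu$ be the law of $(a,y)$. Let $\nu_\omega$, $\nu_z$ and $\nu_{z,\omega}$ be its conditional laws given $\omega$, given $Z_{\le j}=z$, and given both. Put $\tilde\nu_z=\mathbf E[\nu_\omega\mid z]$.

We use the squared Hellinger distance $\Delta(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$. It is jointly convex, and it lies between the squared total variation distance and the Kullback–Leibler divergence. Since $\nu_z=\mathbf E[\nu_{z,\omega}\mid z]$,
$$\Delta(\tilde\nu_z,\nu)\le2\Delta(\nu_z,\nu)+2\,\mathbf E[\Delta(\nu_{z,\omega},\nu_\omega)\mid z].$$
The right side has expectation at most $2\iota_j$.

Because $a$ is independent of $\omega$, it has law $\sigma_H$ under both $\tilde\nu_z$ and $\nu$. Given $a=x$, the two means of $y$ differ by $D_j\cdot x/2$. So the left side is at least $\sum_x\sigma_H(x)(D_j\cdot x)^2/16$. ∎

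The expected regret of the next trial is $\mathbf E[c\cdot x^*]-\theta\cdot\bar\sigma_H$. It is always at most 2. At a settled history, Proposition 2.7 and Claim 2.9 bound it by
$$O(b\varepsilon)+32K\sum_j\iota_j/s_j. \tag{4}$$

Let $\Phi(H)$ be the potential at $H$, and let $H'$ be the next history. Since $Z$ is generated from $x^*$ alone,
$$I(x^*;Z_{\le j}\mid a,y)=I(x^*;Z_{\le j})-I(Z_{\le j};a,y),$$
and the same holds conditionally on $\omega$. With the summary held fixed, the matrices $A_j$ at $H'$ average to those at $H$. The new matrices $Q_j$ do not depend on $(a,y)$, and they minimize the brackets in $F$ at $H$. Choosing a new summary at $H'$ can only lower the potential. Therefore
$$\Phi(H)-\mathbf E\,\Phi(H')\ge\sum_j\iota_j/s_j+\tfrac16\,\mathbf 1[H\text{ is not settled}]. \tag{5}$$

Comparison with a constant summary shows that the initial potential is $O(d\log^2T)$. The potential is always at least $2Ld\ln\delta=-O(d\log^2T)$. Summing (4) and (5) over all trials gives
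$$R_{\rm ada}=O\Big(b\,R_{\rm sto}+\frac{d\sqrt T\log^6T}{b}+d\log^2T\Big).$$

Take $b=\max\{1,(d\sqrt T/R_{\rm sto})^{1/2}\log^3T\}$. As $T\ge d$ and $R_{\rm sto}=\Omega(\sqrt{dT})$, the last term is absorbed. This proves the first bound, and the same lower bound on $R_{\rm sto}$ turns it into the second. ∎

### 2.5 Application to oblivious adversaries

**Corollary 2.10.** *If $S$ is affine, then $R_{\rm sto}=O(\sqrt{\log T})\,R_{\rm obl}$. Consequently $R_{\rm ada}=\tilde O(d^{1/4})\,R_{\rm obl}$.*

*Proof.* Let $\mathbf e_0\cdot x=1$ on $S$, and let $\eta=1/(C\sqrt{\log T})$ for a large constant $C$. Multiply the stochastic observations by $\eta$ and pass them to an algorithm for oblivious adversaries. That algorithm faces the sequence $c_t=\eta(\theta+\xi_t\mathbf e_0)$, on which its regret is $\eta$ times its stochastic regret.

The sequence leaves $\Gamma$ with probability $T^{-\Omega(C^2)}$. By Lemma 2.1, this event contributes at most $R_{\rm sto}/2$. Hence $R_{\rm sto}\le2R_{\rm obl}/\eta$. ∎

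## 3 A strategy set attaining the bound

### 3.1 The strategy set

Let $n$ exceed a suitable absolute constant, and let $2\le J\le n$. We work in $\mathbb R^d$ with $d=nJ+1$. It has one coordinate $\mathbf e_0$ and $J$ ordered *blocks* of $n$ coordinates each.

Fix a set of *codewords* in $\{\pm n^{-1/2}\}^n$ whose pairwise inner products are at most $1/512$ in absolute value. By Hoeffding's inequality, a greedy choice yields $e^{\Omega(n)}$ codewords.

A codeword $x$ is *aligned* with a vector $u$ if $u\cdot x>|u|/16$. At most 512 codewords are aligned with any $u$. Indeed, the sum of $k$ of them has length greater than $k/16$, and squared length at most $k+k^2/512$.

A *spike* of a block is $\pm\sqrt n$ times one of its coordinate vectors. Every codeword is an average of spikes. Put
$$\Lambda=\log_2J,\qquad f(k)=\tfrac14k^{1+1/\Lambda},$$
so that $k/4\le f(k)\le k/2$ for $1\le k\le J$.

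A *plan* gives each block one of three roles.

- It is *idle*.
- It is *kept*, and is assigned a codeword $x_i$ in its own coordinates.
- It belongs to one of several disjoint nonempty *groups*. Each group $g$ is assigned a spike $z_g$ of a block that comes after every member of $g$. That block may itself have any role.

The strategy associated with the plan is
$$\mathbf e_0+\sum_{i\text{ kept}}x_i+\sum_gf(|g|)\,z_g ,$$
and $S$ is the set of all such strategies. It is finite and affine, and it does not depend on $T$.

**Theorem 3.1.** *This set satisfies $R_{\rm sto}=O(n\sqrt T\log^3(dT))$ for all $T$, and $R_{\rm obl}=\Omega(n\sqrt{JT/\log T})$ for all $T\ge d^5$.*

### 3.2 The oblivious adversary

Draw independent standard Gaussian vectors $G_1,\dots,G_J$, one in each block. Let $x_j$ be the codeword of block $j$ that maximizes $G_j\cdot x$. By Sudakov's inequality, $\mathbf E[G_j\cdot x_j]\ge\gamma\sqrt n$ for an absolute constant $0<\gamma\le1$. We compare the algorithm with the strategy $\mathbf e_0+\sum_jx_j$.

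Divide time into $J$ periods of length $\tau=\lfloor T/J\rfloor\ge d^4$, and give zero reward in any remaining trials. In period $j$, use the vectors $\theta^{(j)}+\xi_t\mathbf e_0$, where
$$\theta^{(j)}=\frac1{2J}\sum_{i<j}x_i+\alpha G_j,\qquad\alpha=\frac\gamma2\sqrt{n/\tau}.$$
We rescale these vectors into $\Gamma$ at the end.

Fix a period $j$ and a plan for the strategy $a_t$. Let $k_t$ be the number of blocks before $j$ that are not kept. Under the first term of $\theta^{(j)}$, a kept block before $j$ earns at most $1/(2J)$. A group earns at most $|g|/(4J)$, and earns nothing unless all its members precede $j$. So on this term the algorithm loses at least $k_t/(4J)$.

The component of $a_t$ in block $j$ has squared length at most $(1+k_t\sqrt n/2)^2\le1+k_td$. Condition on the earlier periods and apply Lemma 2.2 to $\alpha G_j$. The expected regret of period $j$ is at least
$$\tau\big(\alpha\gamma\sqrt n-\alpha^2\sqrt\tau\big)+\Big(\frac1{4J}-\alpha^2d\sqrt\tau\Big)\sum_t\mathbf E\,k_t\ \ge\ \frac{\gamma^2}4\,n\sqrt\tau ,$$
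because $\tau\ge d^4$ makes the second coefficient nonnegative. The total over all periods is $\Omega(n\sqrt{JT})$.

Finally, $\|\theta^{(j)}\|\le\frac12+\alpha J\sqrt n\,|G_j|\le\frac12+|G_j|/d$. Divide all reward vectors by $C\sqrt{\log T}$, for a large constant $C$. The whole sequence then lies in $\Gamma$ with probability at least $1-T^{-4}$. When it does not, replace it by zeros; by Cauchy–Schwarz, this changes the expected regret by $O(1)$.

The sequence is drawn before play begins, so for each algorithm some fixed sequence attains the average regret. This proves the lower bound in Theorem 3.1.

### 3.3 Structure of nearly optimal plans

Fix $\theta\in\Gamma$ with block components $\theta_i$, and fix $\epsilon\in[1/T,2]$. The *gap* of a strategy $x$, or of a plan for it, is $\operatorname{gap}_\theta(x)=h(\theta)-\theta\cdot x$. Call a plan *cheap* if its gap is at most $B\epsilon$, where $B=4+6\Lambda$.

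If $z$ is a spike of a block $i\ge2$, then $\mathbf e_0\pm z/4\in S$, so $|\theta\cdot z|\le4$. Some spike of that block has $\theta\cdot z\ge|\theta_i|$. In particular $|\theta_i|\le4$.

Call block $i$ *prominent* if $i=1$, or if $|\theta_i|>\epsilon/J$ and $|\theta_i|>2|\theta_j|$ for every $j>i$. There are $O(\log(dT))$ prominent blocks.

Given a plan of gap at most $\epsilon$, we *mark* some of its kept blocks and groups.

- **(a)** Mark each kept block $i$ that is not prominent and whose codeword is not aligned with $\theta_i$.
- **(b)** Mark each group with $\theta\cdot z_g\le\epsilon/J$.
- **(c)** Divide the other groups into $O(\log^3(dT))$ classes. Within a class, the sizes differ by a factor of at most 2, and the values $\theta\cdot z_g$ by a factor of at most $(5/4)^{1/\Lambda}$. Pair the groups in each class, leaving at most one over, and mark all paired groups.

**Claim 3.2.** *Making any subset of the marked items idle leaves a cheap plan.*

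*Proof.* It suffices to bound the sum of the positive rewards of the marked items by $(3+6\Lambda)\epsilon$. The blocks in (a) with $|\theta_i|\le\epsilon/J$ contribute at most $\epsilon$, and so do the groups in (b).

Every other block $i$ in (a) earns at most $|\theta_i|/16$, and has a later block $j$ with $|\theta_j|\ge|\theta_i|/2$. As a group of size one, it could earn at least $|\theta_i|/8$. These changes can all be made at once, and the gap is at most $\epsilon$. Hence $\sum_i|\theta_i|/16\le\epsilon$ over these blocks.

Now merge each pair in (c), using the later of its two spikes. If the sizes are $k$ and $k'$, then $k+k'\ge\frac32\max\{k,k'\}$, so
$$f(k+k')\ge(3/2)^{1/\Lambda}\big(f(k)+f(k')\big).$$
The reward of the pair therefore grows by a factor of at least $(6/5)^{1/\Lambda}\ge1+1/(6\Lambda)$. It follows that the paired groups earn at most $6\Lambda\epsilon$ in total. ∎

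### 3.4 Analysis of the stochastic problem

#### 3.4.1 Local performance guarantee

We use the existence of volumetric spanners [4, 14]. Every finite set spanning $k$ dimensions contains a list of $O(k)$ vectors such that each member of the set is a linear combination of the list, with a coefficient vector of length at most 1.

**Lemma 3.3.** *Let $W=n\log^2(dT)$. Given $\theta$ and $\epsilon$ as above, there is a schedule of $O(W^2/\epsilon^2)$ plays, each of $\theta$-gap at most $2B\epsilon$, with the following property. Whatever the true parameter $\theta^*$ is, with probability at least $1-T^{-2}$ the observations yield estimates of $\theta^*\cdot x$ to within $\epsilon/16$, simultaneously for all $x$ with $\operatorname{gap}_\theta(x)\le\epsilon$.*

*Proof.* Let $q_j$ be the largest number of idle blocks preceding block $j$ in any cheap plan. Let $i_0$ be the first block that is idle in some cheap plan, or $J$ if there is none. Then $q_j\ge1$ for $j>i_0$.

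For each $x$ of gap at most $\epsilon$, fix a plan and mark it. Let $\operatorname{core}(x)$ be the strategy obtained by making all marked items idle, except that block $i_0$ retains its codeword if it was kept. By Claim 3.2, every core is cheap.

A core has $O(\log^3(dT))$ groups, so its *spike part* $\sum_gf(|g|)z_g$ takes at most $\exp(O(\log^4(dT)))$ values. For each value that occurs, choose one representative core. Let $y(x)$ be the representative with the same spike part as $\operatorname{core}(x)$. Write
$$x=y(x)+\big(\operatorname{core}(x)-y(x)\big)+\big(x-\operatorname{core}(x)\big).$$
We estimate the reward of each term with $O(N)$ plays, where $N\ge d$. Each error bound below holds uniformly with probability at least $1-T^{-2}/3$, by Gaussian tail bounds and a union bound.

*The first term.* Play each member of a volumetric spanner of the representatives $\lceil N/d\rceil$ times. The estimate for each representative has variance $O(d/N)$. All errors are therefore $O(\sqrt{d/N}\log^2(dT))$.

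*The second term.* The spike parts cancel. So this term lies in the span of the prominent blocks, block $i_0$, and the aligned codewords. These terms thus span a space of dimension
$$k=O(n\log(dT)+J)=O(n\log(dT)).$$
Each is a difference of two cheap strategies, and can be measured with two plays. Measure each member of a volumetric spanner $\lceil N/k\rceil$ times. The error on each member is $O(\sqrt{k\log(dT)/N})$, and the coefficients have absolute sum $O(\sqrt k)$. All errors are therefore $O(k\sqrt{\log(dT)/N})$.

*The third term.* Let $z$ be a spike of a block $j>i_0$. Take a cheap plan with $q_j$ idle blocks before $j$, and form these blocks into a group with spike $z$ or $-z$. The two resulting gaps are nonnegative and average to at most $B\epsilon$, so each is at most $2B\epsilon$. These two plays measure the reward of $f(q_j)z$. Doing this $\lceil N/d\rceil$ times for each such $z$ gives errors $O(\sqrt{d\log(dT)/N})$.

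Now list in increasing order the blocks $i_1,i_2,\dots$ that belong to marked items of $x$. Block $i_r$ contributes to $x-\operatorname{core}(x)$ either nothing, or its codeword, or its share $f(|g|)z_g/|g|$ of a group. A nonzero contribution is a combination of spikes of a single block $j$, with absolute coefficient sum at most 1. This block satisfies $j\ge i_r$ and $j>i_0$.

By Claim 3.2, there is a cheap plan in which all the listed blocks are idle. Hence $q_j\ge\max\{1,r-1\}$. So $x-\operatorname{core}(x)$ is a combination of the vectors $f(q_j)z$ with absolute coefficient sum at most
$$\sum_{r\le J}\frac4{\max\{1,r-1\}}=O(\log J).$$

Since $\sqrt d=O(n)$, the three errors sum to $O(W/\sqrt N)$. Take $N$ to be a large constant times $W^2/\epsilon^2$. ∎

#### 3.4.2 Global performance guarantee

The algorithm starts with $\Theta_0=\Gamma$. It runs phases $k=0,1,\dots$, with $\epsilon_k=2^{1-k}$, until the trials run out. Phase $k$ is as follows.

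1. Choose any $\vartheta_k\in\Theta_k$. If $\Theta_k$ is empty, play arbitrarily from now on.
2. If $\epsilon_k<1/T$, play a $\vartheta_k$-optimal strategy from now on.
3. Otherwise, run the schedule of Lemma 3.3 for $\vartheta_k$ and $\epsilon_k$.
4. Let $\Theta_{k+1}$ consist of the members of $\Theta_k$ that agree with every resulting estimate to within $\epsilon_k/16$.

**Claim 3.4.** *For all $\theta',\theta''\in\Theta_k$ and $x\in S$, we have $\operatorname{gap}_{\theta'}(x)\le\max\{2\operatorname{gap}_{\theta''}(x),\epsilon_k\}$.*

*Proof.* Gaps are at most 2, which settles $k=0$. Assume the claim for $k$, and let $\theta',\theta''\in\Theta_{k+1}$. If $\operatorname{gap}_{\theta''}(x)\ge\epsilon_k/2$, the claim for $k$ already suffices.

Otherwise, the claim for $k$ shows that $x$ has $\vartheta_k$-gap at most $\epsilon_k$, and so does any $\theta'$-optimal strategy. On each of these two strategies, $\theta'$ and $\theta''$ differ by at most $\epsilon_k/8$. Hence
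$$\operatorname{gap}_{\theta'}(x)\le\operatorname{gap}_{\theta''}(x)+\epsilon_k/4\le\max\{2\operatorname{gap}_{\theta''}(x),\epsilon_{k+1}\}. \qquad ∎$$

The event that some phase gives an inaccurate estimate contributes $O(1)$ to the regret. Outside that event, the true parameter belongs to every $\Theta_k$. By Claim 3.4, each play of phase $k$ then has true gap at most $4B\epsilon_k$. The regret is at most
$$O(1)+\sum_k4B\epsilon_k\min\{T,\,O(W^2/\epsilon_k^2)\}=O(BW\sqrt T)=O(n\sqrt T\log^3(dT)).$$
This completes the proof of Theorem 3.1. ∎

The argument uses only sub-Gaussian tail bounds on the noise. The same upper bound therefore holds when $c_1,\dots,c_T$ are independent samples from any distribution on $\Gamma$.
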